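# FORWARD-BACKWARD SPLITTING WITH AN AFFINE OPERATOR: THE HILBERT SPACE RATE AND THE UMD PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zeros of $A+B$, where $A$ is a known maximal monotone operator and $B$ is a monotone operator which is continuous and affine or, more generally, Lipschitz with respect to random sums. In every uniformly convex and smooth UMD space, including $L^p$ for $2<p<\infty$, we construct a splitting method which converges strongly whenever a zero exists. Its residual after $N$ evaluations of $B$ is $O(1/N)$, as in Hilbert spaces. Only the evaluations of $B$ are counted. Conversely, if $E$ has nontrivial type and deterministic methods attain this rate for affine operators on $\ell^2(E)\oplus\ell^2(E^*)$, then $E$ is a UMD space. We deduce rates for bilinear games, convex quadratic minimization and linear equations.

**Keywords.** Sum of monotone operators; Forward-backward splitting method; UMD space; Oracle complexity; Bilinear saddle point problem.

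**2020 Mathematics Subject Classification.** 47H05, 47J25, 46B09, 90C60.

## 1. Introduction

Consider a real Banach space $E$, its dual $E^*$ and their pairing $\langle x,x^*\rangle$. Given a maximal monotone operator $A\subset E\times E^*$ and a monotone operator $B:E\to E^*$, we look for a point of $F=(A+B)^{-1}0$, which is assumed to be nonempty. The forward-backward method of Lions and Mercier [17] and Passty [25] treats this problem in a Hilbert space by alternating evaluations of $B$ with resolvents of $A$. Kimura and Nakajo [16] studied the Banach space version

$$x_{n+1}=\Pi_CJ^A_{\lambda_n}J^{-1}(\gamma_nJu+(1-\gamma_n)Jx_n-\lambda_nBx_n),$$

where $J$ is the duality mapping, $J^A_\lambda$ is the resolvent of $A$ and $\Pi_C$ is the generalized projection onto the domain of $B$. They proved strong convergence when $B$ is inverse-strongly-monotone and $E$ is 2-uniformly convex and uniformly smooth. Shehu [30] treated Lipschitz operators in the same spaces. Bùi and Combettes [5] allowed reflexive spaces, under a condition which ties $B$ to a Bregman kernel.

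The assumption of 2-uniform convexity excludes $L^p$ for $p>2$. It is used to absorb errors of size $\|x_n-x_{n-1}\|^2$, and the standard rates of convergence depend on it for the same reason. In a Hilbert space, $N$ evaluations of a Lipschitz operator $B$ reduce the residual $\operatorname{dist}(0,(A+B)x)$ to order $1/N$ [7, 35]. This order is optimal even for linear equations [21]. Nemirovski [22] obtained the order $1/N$ for the gap of a variational inequality from any strongly convex kernel. With a $p$-uniformly convex kernel, the argument gives only $N^{-2/p}$.

Likewise, the rate $N^{-2}$ for smooth convex minimization becomes $N^{-1-2/p}$ in $\ell^p$ for $p>2$ [8, 23], and Guzmán and Nemirovski [13] proved that this loss is unavoidable. Srebro, Sridharan and Tewari [32] showed that uniform convexity also governs online convex optimization. For recent improvements which exploit a small feasible set, see [6, 18].

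The hard functions of [13], however, are not quadratic. In least squares problems, linear equations and bilinear games, the operator $B$ is affine. Sherman [31] showed that this structure can help for games between a cube and a simplex, by means of a regularizer built from the absolute values of the matrix entries. This raises the question of which Banach spaces allow the Hilbert space rate for affine operators known only through their values.

In this paper, we show that the relevant condition is unconditionality of martingale differences (UMD). There are two main results.

1. Let $E$ be a uniformly convex and smooth UMD space, and let $B$ be monotone and affine with a known Lipschitz constant $L$. For $u\in E$, we construct a sequence which converges strongly to the point of $F$ nearest to $u$. Its residual after $N$ evaluations of $B$ is at most $KL\operatorname{dist}(u,F)/N$, where $K$ depends only on $E$. A class of nonlinear operators is also covered (Theorem 3.1).
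2. Let $E$ have nontrivial type, as every uniformly convex space does. Deterministic methods attain this rate for affine operators on $\ell^2(E)\oplus\ell^2(E^*)$ if and only if $E$ is a UMD space. For bilinear games, the best asymptotic constant lies between $\beta/18$ and $2\beta^2$, where $\beta$ is the UMD constant of $E$ (Theorems 3.2 and 3.3).

We also obtain the rate $N^{-2}$ for constrained convex quadratic minimization in every UMD space.

In a general UMD space, our backward step is a convex feasibility problem determined by $A$ and the values of $B$ already seen. We make no claim about its arithmetic cost. In $L^p$ with $p>2$, we prove a gap estimate of order $1/N$ for the means of the explicit scheme $x_{-1}=x_0=0$,

$$
\begin{aligned}
J_nx&=\Big(|x|^{p-2}+\Big(\sum_{1\le k<n}|x_k-x_{k-1}|^2\Big)^{(p-2)/2}\Big)x,\\
x_n&=(J_n+\lambda A)^{-1}\big(J_{n-1}x_{n-1}-\lambda(2Bx_{n-1}-Bx_{n-2})\big),
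\end{aligned}\tag{1.1}
$$

with an arbitrary constant step $\lambda>0$.

The main idea is to replace $\sum_k\|x_k-x_{k-1}\|^2$ by $\mathbb E\|\sum_k\varepsilon_k(x_k-x_{k-1})\|^2$, where the $\varepsilon_k$ are random signs. This quantity controls the errors made by an affine operator, and in a UMD space the iterates can be chosen so that it stays bounded.

Several ingredients come from earlier work. Random sums play a similar role in the theory of R-bounded operators [33]. Foster, Rakhlin and Sridharan [12] connected the UMD property with regret bounds in terms of random sums of the observed gradients; here we need to control random sums of the increments of the iterates. Our backward step follows the minimax technique of [1, 27]. The reflected forward step is that of Malitsky and Tam [19], and the recursive regularization is adapted from Allen-Zhu [2].

## 2. Preliminaries

All Banach spaces are real and nonzero. Direct sums carry the $\ell^2$-norm, and $\operatorname{dist}(0,\emptyset)=\infty$. For a nonempty closed convex set $C$, the normal cone operator $N_C$ is maximal monotone. If $E$ is uniformly convex, $P_C$ denotes the metric projection onto $C$. If $E$ is smooth, its duality mapping $J$, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is single-valued, monotone and hemicontinuous.

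The following facts are classical; see [3, 29].

**Theorem 2.1.** *Let $E$ be reflexive, let $A\subset E\times E^*$ be maximal monotone, and let $G:E\to E^*$ be monotone and hemicontinuous. Then $A+G$ is maximal monotone. Moreover, every element of $E^*$ belongs to $(A+G)x$ for exactly one $x$ in each of the following cases:*

*(i) $E$ is strictly convex and smooth, and $G=\mu J(\cdot-u)$ with $\mu>0$ and $u\in E$;*

*(ii) $\langle x-y,Gx-Gy\rangle\ge c\|x-y\|^p$ for some $c>0$ and $p\ge2$ and all $x,y\in E$.*

The next lemma follows from [34] by homogeneity.

**Lemma 2.1.** *Let $E$ be uniformly convex and smooth. For every $t>0$ there is $\chi(t)>0$ with the following property. If $\rho=\max\{\|v\|,\|w\|\}$ and $\|v-w\|\ge t\rho$, then $\langle v-w,Jv-Jw\rangle\ge\chi(t)\rho^2$.*

We also need a theorem of Fan, Glicksberg and Hoffman [11].

**Lemma 2.2.** *Let $\psi_1,\dots,\psi_r:E\to\mathbb R$ be convex and let $\eta\in\mathbb R$. If no $x$ satisfies $\psi_i(x)<\eta$ for all $i$, then some convex combination of the $\psi_i$ is at least $\eta$ everywhere.*

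Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. Put

$$\|(v_k)_{k=1}^n\|_R=\Big(\mathbb E\Big\|\sum_{k=1}^n\varepsilon_kv_k\Big\|^2\Big)^{1/2},\qquad V(x_0,\dots,x_n)=\|(x_k-x_{k-1})_{k=1}^n\|_R.$$

The norm $\|\cdot\|_R$ is unchanged by permutations, changes of sign and insertion of zeros. It does not increase when terms are deleted.

All our martingales are defined on finite probability spaces. The UMD constant $\beta(E)\in[1,\infty]$ is the least $\beta$ such that

$$\mathbb E\Big\|\sum_{k=1}^m\theta_k(f_k-f_{k-1})\Big\|^2\le\beta^2\,\mathbb E\|f_m\|^2$$

for every $E$-valued martingale $f_1,\dots,f_m$ and all $\theta_k=\pm1$, with the convention $f_0=0$. We call $E$ a UMD space if $\beta(E)<\infty$. Applying the definition to $f_k-u$ and averaging over the signs, we obtain

$$\mathbb E\,V(u,f_1,\dots,f_m)^2\le\beta(E)^2\,\mathbb E\|f_m-u\|^2\qquad(u\in E).\tag{2.1}$$

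For the next theorem, see [14, 26], and [28] for the Schatten classes $S^p$.

**Theorem 2.2.** *(i) The UMD property is preserved by isomorphisms. A UMD space is reflexive and has an equivalent norm which is uniformly convex and smooth.*

*(ii) $\beta(E^*)=\beta(\ell^2(E))=\beta(E)$ and $\beta(E_1\oplus E_2)=\max\{\beta(E_1),\beta(E_2)\}$.*

*(iii) For $1<p<\infty$, both $\beta(L^p)$ and $\beta(S^p)$ are at most an absolute constant times $\max\{p,p/(p-1)\}$.*

The space $E$ has nontrivial type if there are $q\in(1,2]$ and $c_0>0$ such that

$$\|(v_k)\|_R\le c_0\Big(\sum_k\|v_k\|^q\Big)^{1/q}\tag{2.2}$$

for all finite sequences. In this case $E^*$ also has nontrivial type, and $L^2(\Omega;E)$ satisfies (2.2) with the same constants. Finite-dimensional spaces and uniformly convex spaces have nontrivial type [14, 26]. There are uniformly convex spaces which are not UMD spaces [4].

Let $L>0$. We say that $B:E\to E^*$ is *R-Lipschitz with constant $L$* if

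$$\sum_k\langle v_k,Bx_k-By_k\rangle\le L\,\|(v_k)\|_R\,\|(x_k-y_k)\|_R\tag{2.3}$$

for all finite sequences; compare [20]. Such an operator is $L$-Lipschitz.

**Lemma 2.3.** *Every $L$-Lipschitz affine operator $B:E\to E^*$ is R-Lipschitz with constant $L$.*

*Proof.* If $B'$ is the linear part of $B$, the left-hand side of (2.3) equals

$$\mathbb E\Big\langle\sum_k\varepsilon_kv_k,\ B'\sum_k\varepsilon_k(x_k-y_k)\Big\rangle.$$

The Cauchy–Schwarz inequality gives (2.3). □

**Remark 2.1.** Sums of R-Lipschitz operators are R-Lipschitz. So is $U^*B_0U$, where $U$ is a bounded linear map into a Hilbert space and $B_0$ is Lipschitz on that space. If $E$ has cotype 2, that is, if $(\sum_k\|v_k\|^2)^{1/2}\le c\|(v_k)\|_R$ for some $c$, then every Lipschitz operator is R-Lipschitz. This includes all inverse-strongly-monotone operators defined on $L^p$, $1<p\le2$.

Finally, let $T:X_1\to X_2$ be bounded and linear. The saddle operator $B_T(x,y)=(T^*y,-Tx)$ on $X_1\oplus X_2^*$ is linear and monotone, and has norm $\|T\|$. For $C\subset X_1$, $D\subset X_2^*$ and $w=(x,y)\in C\times D$, the duality gap is

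$$\operatorname{gap}_T(w)=\sup_{y'\in D}\langle Tx,y'\rangle-\inf_{x'\in C}\langle Tx',y\rangle=\sup_{z\in C\times D}\langle w-z,B_Tz\rangle.\tag{2.4}$$

## 3. Main results

We begin with the backward step. Let $E$ be a UMD space, $\beta=\beta(E)$, $A\subset E\times E^*$ a maximal monotone operator, and $x_0=u\in E$.

A *test* is a list $\tau=(f_1,\dots,f_m,f^*)$, where $f_1,\dots,f_m$ is an $E$-valued martingale and $f^*$ is an $E^*$-valued random variable with $(f_m,f^*)\in A$ pointwise. Given $\lambda_k>0$ and $g_k\in E^*$ for $1\le k\le n$, define

$$
\begin{aligned}
\Phi_n^\tau(x_1,\dots,x_n)=\mathbb E\Big[&2\sum_{k=1}^n\lambda_k\langle x_k-f_m,f^*+g_k\rangle\\
&+V(x_0,\dots,x_n,f_1,\dots,f_m)^2-\beta^2\|f_m-u\|^2\Big]
\end{aligned}
$$

and $\Phi_n=\sup_\tau\Phi_n^\tau$. By (2.1), we have $\Phi_0\le0$.

**Lemma 3.1.** *(i) If $\Phi_{n-1}(x_1,\dots,x_{n-1})\le0$, then for all $\lambda_n>0$ and $g_n\in E^*$ there is $x_n\in E$ with $\Phi_n(x_1,\dots,x_n)\le0$.*

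*(ii) If $\Phi_n(x_1,\dots,x_n)\le0$, then for all $(z,z^*)\in A$,*

$$2\sum_{k=1}^n\lambda_k\langle x_k-z,z^*+g_k\rangle+V(x_0,\dots,x_n,z)^2\le\beta^2\|z-u\|^2.\tag{3.1}$$

*If moreover $A=N_C$, then $\bar x_n=\sum_k\lambda_kx_k/\sum_k\lambda_k$ belongs to $C$.*

*Proof.* (i) Put $\psi_\tau(x)=\Phi_n^\tau(x_1,\dots,x_{n-1},x)$. This function is convex and continuous. It is bounded below by $\|x-x_{n-1}\|^2$ plus a continuous affine function. Since $E$ is reflexive, its sublevel sets are weakly compact.

We first show that each $\psi_\tau$ takes a nonpositive value. Let $x=\mathbb Ef_m$. Then $\mathbb E\langle x-f_m,g_n\rangle=0$. If $(\hat f_m,\hat f^*)$ is an independent copy of $(f_m,f^*)$, the monotonicity of $A$ gives

$$\mathbb E\langle x-f_m,f^*\rangle=-\tfrac12\,\mathbb E\langle f_m-\hat f_m,f^*-\hat f^*\rangle\le0.$$

Moreover, $\tau'=(x,f_1,\dots,f_m,f^*)$ is again a test. Hence

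$$\psi_\tau(x)\le\Phi_{n-1}^{\tau'}(x_1,\dots,x_{n-1})\le0.$$

Next, every convex combination $\sum_it_i\psi_{\tau_i}$ is of the form $\psi_\tau$. To see this, give the martingales a common length by repeating their last terms. Then take the disjoint union of their probability spaces with weights $t_i$, and let the index $i$ be measurable at time 1.

By Lemma 2.2, the sets $\{\psi_\tau\le\eta\}$, where $\tau$ is a test and $\eta>0$, have the finite intersection property. By weak compactness they have a common point $x_n$.

(ii) The constant test $(z,z^*)$ gives (3.1). If $A=N_C$, replace $z^*$ by $tz^*$ and let $t\to\infty$. This gives $\langle\bar x_n-z,z^*\rangle\le0$ for all $(z,z^*)\in N_C$. By maximality, $(\bar x_n,0)\in N_C$. □

We call the choice of $x_n$ in (i) a *backward step for $A$ with data $(\lambda_n,g_n)$*, and we fix any rule for making this choice.

**Remark 3.1.** In a Hilbert space, the usual step $x_n=(I+\lambda_nA)^{-1}(x_{n-1}-\lambda_ng_n)$ is such a rule. Indeed, $\beta=1$, and the expectation of the term $V^2$ is $\sum_k\|x_k-x_{k-1}\|^2+\mathbb E\|f_m-x_n\|^2$. It remains to sum the inequalities

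$$2\lambda_k\langle x_k-z,z^*+g_k\rangle\le\|x_{k-1}-z\|^2-\|x_k-z\|^2-\|x_k-x_{k-1}\|^2.$$

Now let $B:E\to E^*$ be monotone and R-Lipschitz with constant $L$. Starting from $x_{-1}=x_0=u$, perform backward steps for $A$ with

$$\lambda_k=\frac1{2L},\qquad g_k=2Bx_{k-1}-Bx_{k-2}.$$

Write $\mathcal M_n(A,u)=(x_1+\dots+x_n)/n$. This point is obtained from $n$ evaluations of $B$.

**Lemma 3.2.** *For every $(z,w^*)\in A+B$,*

$$\langle\mathcal M_n(A,u)-z,w^*\rangle\le\frac{L\beta^2\|z-u\|^2}{n}.$$

*Proof.* Write $w^*=z^*+Bz$ with $z^*\in Az$, and put $h_k=Bx_k-Bx_{k-1}$. Then $h_0=0$ and $Bx_k-g_k=h_k-h_{k-1}$. Summation by parts and (2.3) give

$$
\begin{aligned}
\sum_{k=1}^n\langle x_k-z,Bx_k-g_k\rangle&=\sum_{k=1}^{n-1}\langle x_k-x_{k+1},h_k\rangle+\langle x_n-z,h_n\rangle\\
&\le L\,V(x_0,\dots,x_n,z)^2.
\end{aligned}\tag{3.2}
$$

Adding (3.1) multiplied by $L$, we obtain

$$\sum_{k=1}^n\langle x_k-z,z^*+Bx_k\rangle\le L\beta^2\|z-u\|^2.$$

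Since $B$ is monotone, we may replace $Bx_k$ by $Bz$ on the left. □

**Lemma 3.3.** *Suppose in addition that $E$ is uniformly convex and smooth. For $\mu>0$, put $A^\mu=A+\mu J(\cdot-u)$ and let $z$ be the zero of $A^\mu+B$. Then the following hold:*

*(i) $\|z-u\|\le\|v-u\|$ for every $v\in(A+B)^{-1}0$;*

*(ii) for every $\sigma\in(0,1)$ there is an integer $\kappa(\sigma)\ge1$, depending only on $E$ and $\sigma$, such that $n\mu\ge\kappa(\sigma)L$ implies $\|\mathcal M_n(A^\mu,u)-z\|\le\sigma\|z-u\|$.*

*Proof.* The point $z$ exists by Theorem 2.1, and $-\mu J(z-u)\in(A+B)z$.

(i) Monotonicity gives $\langle z-v,J(z-u)\rangle\le0$. Hence $\|z-u\|^2\le\|v-u\|\,\|z-u\|$.

(ii) Put $t=\sigma/4$. Choose $s\in(0,t]$ with $2s<\chi(t)$, and an integer $\kappa(\sigma)\ge\beta^2/s^2$. Let $x=\mathcal M_n(A^\mu,u)$. By Theorem 2.1, there is $y$ with

$$\mu J(x-y)\in(A^\mu+B)y.$$

Lemma 3.2, applied to $A^\mu$ and this pair, gives $\|x-y\|\le s\|y-u\|$.

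Let $\rho=\max\{\|y-u\|,\|z-u\|\}$. By the monotonicity of $A+B$,

$$\langle y-z,J(y-u)-J(z-u)\rangle\le\langle y-z,J(x-y)\rangle\le2s\rho^2.$$

Lemma 2.1 shows that $\|y-z\|\le t\rho$, and therefore $\rho\le2\|z-u\|$. Consequently,

$$\|x-z\|\le(s+t)\rho\le\sigma\|z-u\|.\qquad\square$$

We can now prove the first main theorem.

**Theorem 3.1.** *Let $E$ be a uniformly convex and smooth UMD space and let $\kappa=\kappa(1/4)$. Let $A\subset E\times E^*$ be maximal monotone. Let $B:E\to E^*$ be monotone and R-Lipschitz with constant $L$; in particular, $B$ may be any $L$-Lipschitz monotone affine operator. Suppose that $F=(A+B)^{-1}0\neq\emptyset$, and let $u\in E$. For each $m\ge1$, define $y_m$ by*

$$
\begin{aligned}
&A_0=A,\qquad u_0=\mathcal M_{\kappa2^m}\big(A+2^{-m/2}LJ(\cdot-u),\,u\big),\\
&A_{i+1}=A_i+2^{i-m}LJ(\cdot-u_i),\qquad u_{i+1}=\mathcal M_{\kappa2^{m-i}}(A_{i+1},u_i)\qquad(0\le i<m),\\
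&0\in A_my_m+Bu_m+LJ(y_m-u_m).
\end{aligned}
$$

*Then $y_m$ is obtained from at most $N_m=3\kappa2^m$ evaluations of $B$, the sequence $\{y_m\}$ converges strongly to $P_Fu$, and*

$$\operatorname{dist}(0,(A+B)y_m)\le\frac{63\,\kappa L\operatorname{dist}(u,F)}{N_m}.$$

*Moreover, $N_m\operatorname{dist}(0,(A+B)y_m)\to0$.*

*Proof.* By Theorem 2.1, the operators $A_i$ and $A_i+B$ are maximal monotone and $y_m$ is well defined. In particular, $F$ is closed and convex. The number of evaluations is at most

$$\kappa2^m+\kappa(2^{m+1}-2)+1\le N_m.$$

Fix $m$ and put $r=\operatorname{dist}(u_0,F)$ and $r_i=4^{-i}r$. Let $z_0=P_Fu_0$, and let $z_i$ be the zero of $A_i+B$ for $i\ge1$. Lemma 3.3, applied to $A_i$ and $u_i$, gives

$$\|z_{i+1}-u_i\|\le\|z_i-u_i\|,\qquad\|u_{i+1}-z_{i+1}\|\le\tfrac14\|z_{i+1}-u_i\|.$$

Hence $\|u_i-z_i\|\le r_i$ and $\|u_{i+1}-u_i\|\le\frac54r_i$.

Put $t=\|y_m-u_m\|$. The monotonicity of $A_m$ gives

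$$L(t^2-r_mt)\le L\langle y_m-z_m,J(y_m-u_m)\rangle\le\langle y_m-z_m,Bz_m-Bu_m\rangle\le Lr_m(t+r_m).$$

Thus $t\le3r_m$. By downward induction,

$$\|y_m-u_i\|\le3r_i\qquad(0\le i\le m).\tag{3.3}$$

The vector

$$By_m-Bu_m-LJ(y_m-u_m)-\sum_{i<m}2^{i-m}LJ(y_m-u_i)$$

belongs to $(A+B)y_m$. By (3.3),

$$\operatorname{dist}(0,(A+B)y_m)\le6L4^{-m}r+6L2^{-m}r\le9L2^{-m}r.\tag{3.4}$$

It remains to estimate $r$. Let $\rho=\operatorname{dist}(u,F)$ and let $w_m$ be the zero of $A+B+2^{-m/2}LJ(\cdot-u)$. By Lemma 3.3, $\|w_m-u\|\le\rho$ and $\|u_0-w_m\|\le\rho/4$. Hence $r\le9\rho/4$, and (3.4) gives the stated bound.

Now let $m\to\infty$. The sets $(A+B)w_m$ contain vectors which tend to zero in norm. By maximal monotonicity, every weak cluster point of $\{w_m\}$ lies in $F$. Since $\|w_m-u\|\le\rho$, the only cluster point is $P_Fu$, and $\|w_m-u\|\to\rho$. Uniform convexity gives $w_m\to P_Fu$.

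In the computation of $u_0$, the ratio $n\mu/L$ equals $\kappa2^{m/2}$, which tends to infinity. So Lemma 3.3 (ii) gives $\|u_0-w_m\|\to0$. Therefore $u_0\to P_Fu$ and $r\to0$. The remaining assertions follow from (3.3) with $i=0$ and from (3.4). □

We turn to the converse. A *deterministic method with $N$ evaluations* chooses $N$ query points, each as an arbitrary function of the previous answers, and then an output as an arbitrary function of all the answers.

Let $C\subset\ell^2(E)$ and $D\subset\ell^2(E^*)$ be nonempty closed convex subsets of the unit balls, known to the method. An unknown linear operator $T$ on $\ell^2(E)$ is accessed through $(x,y)\mapsto(Tx,T^*y)$. The queries are unrestricted, and the output $w$ lies in $C\times D$. Put

$$G_N(E)=\sup_{C,D}\ \inf_{\text{methods}}\ \sup_{\|T\|\le1}\operatorname{gap}_T(w).$$

In the next two lemmas, norms and pairings of random variables are those of $L^2(\Omega;E)$ and $L^2(\Omega;E^*)$.

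**Lemma 3.4.** *Let $0<K<\beta(E)$. There is an integer $s$ with the following property. For every $n\ge1$, there are independent finitely valued random variables $\omega_0,\dots,\omega_{2n}$, a number $a\ge K/(18(n+s))$, and functions $d_j$ and $e_j$ $(1\le j\le2n)$ with values in $E$ and $E^*$, respectively, such that:*

*(i) $d_j$ and $e_j$ depend only on $\omega_0,\dots,\omega_j$ and have mean zero in $\omega_j$;*

*(ii) $\|\sum_{j\le k}d_j\|\le1$ and $\|\sum_{j\le k}e_j\|\le1$ for all $k$;*

*(iii) $\langle d_j,e_j\rangle=(-1)^{j+1}a$ for all $j$.*

*Proof.* There are martingale differences $\xi_i$ and signs $\theta_i$ with $\|\sum_i\xi_i\|=1$ and $\|\sum_i\theta_i\xi_i\|>K$. After multiplying all the $\xi_i$ by one independent sign, we have $\mathbb E\xi_1=0$.

We may assume that $\xi_i=\xi_i(\zeta_1,\dots,\zeta_i)$ has mean zero in $\zeta_i$, where the $\zeta_i$ are independent, identically distributed and finitely valued. Indeed, let each $\zeta_i$ list a successor of every atom of the filtration, drawn from the conditional distribution, and read the $i$-th transition from $\zeta_i$. We also include an independent fair sign in each $\zeta_i$.

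Choose an $E^*$-valued function $g$ with $\|g\|=1$ and $\langle\sum_i\theta_i\xi_i,g\rangle>K$. Let $\eta_i$ be the martingale differences of $g-\mathbb Eg$, and put $c_i=\langle\xi_i,\eta_i\rangle=\langle\xi_i,g\rangle$. Then $\sum_i|c_i|>K$, while $c=\sum_ic_i$ satisfies $|c|\le1$.

Append the pair of differences $\varepsilon x$ and $-c\varepsilon x^*$. Here $\varepsilon$ is the sign in the next variable, and $x,x^*$ are unit vectors with $\langle x,x^*\rangle=1$. Now $\sum_ic_i=0$, and every sum of consecutive $\xi_i$ or of consecutive $\eta_i$ has norm at most 3.

Insert zero differences, together with unused variables, so that $c_i\ge0$ for odd $i$, $c_i\le0$ for even $i$, and the length is an even number $2s$. Then

$$b:=\sum_{i\text{ odd}}c_i=-\sum_{i\text{ even}}c_i>K/2.$$

Put $\xi_i=0$ and $\eta_i=0$ for $i\notin[1,2s]$.

Take independent copies $\zeta_j$ for $2-2s\le j\le2n$, and an independent variable $t$ which is uniform on $\{1-s,\dots,n-1\}$. Let $\omega_0=(t,(\zeta_j)_{j\le0})$ and $\omega_j=\zeta_j$ for $j\ge1$. Define

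$$d_j=\tfrac13\xi_{j-2t}(\zeta_{2t+1},\dots,\zeta_j),\qquad e_j=\tfrac13\eta_{j-2t}(\zeta_{2t+1},\dots,\zeta_j).$$

Then (i) is clear, and (ii) follows by conditioning on $t$. For fixed $j\in[1,2n]$, the number $j-2t$ takes each value in $[1,2s]$ having the parity of $j$ for exactly one $t$. Hence (iii) holds with $a=b/(9(n+s-1))$. □

**Lemma 3.5.** *Let $E$ have nontrivial type, let $N\ge1$, and let $a$ be given by Lemma 3.4 with $n=N+1$. Then $G_N(E)\ge a$. This remains true if only polytopes $C$ and $D$ are allowed.*

*Proof.* We construct a game whose solution requires knowledge of a branch of a tree, and we reveal at most one level of the branch per evaluation.

*Step 1: the game.* Let $\Omega$ be the product probability space of $(\omega_0,\dots,\omega_{2n})$. Let $\mathbb E_j$ be the conditional expectation given $\omega_0,\dots,\omega_j$, and let $\mathbb E_{2n+1}$ be the identity.

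Consider the rooted tree of depth $n$ in which every nonterminal node has $M$ children. Attach an independent copy of $\Omega$ to every node, and let $\widehat\Omega$ be the product of these copies. For a branch $\gamma=(\gamma_0,\dots,\gamma_n)$, define two measure-preserving maps $\pi_\gamma,\tilde\pi_\gamma:\widehat\Omega\to\Omega$:

- $\pi_\gamma$ reads the coordinate $\omega_j$ at the node $\gamma_{\lceil j/2\rceil}$;
- $\tilde\pi_\gamma$ reads the coordinate $\omega_j$ at the node $\gamma_{\lfloor j/2\rfloor}$.

Let $I_\gamma h=h\circ\pi_\gamma$ and $\tilde I_\gamma h=h\circ\tilde\pi_\gamma$. These maps are isometries between the $L^2$-spaces. Their adjoints $I_\gamma^*$ and $\tilde I_\gamma^*$ are the conditional expectations given $\pi_\gamma$ and $\tilde\pi_\gamma$. We use the same symbols for $E$-valued and $E^*$-valued functions, on which all four maps are contractions.

If $k$ is the depth of the last common node of $\gamma$ and $\gamma'$, independence gives

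$$I_\gamma^*I_{\gamma'}=\mathbb E_{2k},\qquad\tilde I_\gamma^*\tilde I_{\gamma'}=\mathbb E_{2k+1}.\tag{3.5}$$

The space $X=L^2(\widehat\Omega;E)$ is isometric to a finite block of coordinates of $\ell^2(E)$. We extend operators on $X$ by zero, so only the components of a query in $X$ and $X^*$ matter. Put

$$f=\sum_{j=1}^{2n}d_j,\qquad g=\sum_{j=1}^{2n-1}e_j,\qquad T_\gamma=\tilde I_\gamma I_\gamma^*.$$

Let $C$ be the convex hull of all the $I_\gamma f$, and $D$ the convex hull of all the $-\tilde I_\gamma g$. These polytopes lie in the unit balls, and $\|T_\gamma\|\le1$.

Since $\langle d_i,e_j\rangle=0$ for $i\ne j$, Lemma 3.4 and (3.5) give

$$\langle T_\gamma I_\gamma f,\tilde I_{\gamma'}g\rangle=\langle f,\mathbb E_{2k+1}g\rangle=a$$

and

$$\langle T_\gamma I_{\gamma'}f,\tilde I_\gamma g\rangle=\langle\mathbb E_{2k}f,g\rangle=\begin{cases}a&\text{if }\gamma'=\gamma,\\0&\text{if }\gamma'\ne\gamma.\end{cases}$$

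Consequently, if $x=\sum_{\gamma'}p_{\gamma'}I_{\gamma'}f$ is a convex combination and $y\in D$, then

$$\operatorname{gap}_{T_\gamma}(x,y)\ge a(1-p_\gamma).\tag{3.6}$$

Define $\Lambda_0=\mathbb E_1$, $\Lambda_k=\mathbb E_{2k+1}-\mathbb E_{2k-1}$ for $1\le k<N$, and $\Lambda_N=I-\mathbb E_{2N-1}$. Then

$$T_\gamma=\sum_{k=0}^NS_k,\qquad S_k=\tilde I_\gamma\Lambda_kI_\gamma^*.$$

For $k<N$, the operator $S_k$ depends only on $\gamma_0,\dots,\gamma_{k+1}$.

*Step 2: the choice of a child.* Choose $q$ and $c_0$ so that both $E$ and $E^*$ satisfy (2.2), and put $\delta=8Nc_0M^{1/q-1}$. Let $1\le k\le N$, let $\gamma_0,\dots,\gamma_{k-1}$ be given, and let $U\subset X$ and $W\subset X^*$ be subspaces of dimension at most $N$. We claim that $\gamma_k$ can be chosen so that, for every continuation of the branch,

$$\|S_kx\|\le2\delta\|x\|\quad(x\in U),\qquad\|S_k^*y\|\le2\delta\|y\|\quad(y\in W).\tag{3.7}$$

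Let $\mathcal A$ be the $\sigma$-algebra generated by the variables at $\gamma_0,\dots,\gamma_{k-1}$. Let $\mathcal A_i$ be generated by $\mathcal A$ and the variables in the subtree rooted at the $i$-th child of $\gamma_{k-1}$. Put

$$\Delta_i=\mathbb E[\,\cdot\mid\mathcal A_i]-\mathbb E[\,\cdot\mid\mathcal A].$$

For unit vectors $y_i\in X^*$, the functions $\Delta_iy_i$ have norm at most 2. Conditionally on $\mathcal A$, they are independent and have mean zero. Symmetrization and (2.2) give

$$\Big\|\sum_{i=1}^M\Delta_iy_i\Big\|\le2\|(\Delta_iy_i)\|_R\le4c_0M^{1/q}.$$

By duality, $\sum_i\|\Delta_ix\|\le4c_0M^{1/q}\|x\|$ for all $x\in X$. Interchanging $X$ and $X^*$ gives the same estimate on $X^*$.

Sum these estimates over Auerbach bases of $U$ and $W$, which together contain at most $2N$ unit vectors. For some $i$, the sum of the norms of their images under $\Delta_i$ is at most $\delta$. Hence $\Delta_i$ has norm at most $\delta$ on $U$ and on $W$. Let $\gamma_k$ be the $i$-th child.

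For every continuation, $\pi_\gamma$ and $\tilde\pi_\gamma$ are $\mathcal A_i$-measurable. Thus

$$I_\gamma^*x=I_\gamma^*\mathbb E[x\mid\mathcal A]+I_\gamma^*\Delta_ix,\qquad\tilde I_\gamma^*y=\tilde I_\gamma^*\mathbb E[y\mid\mathcal A]+\tilde I_\gamma^*\Delta_iy.$$

The first terms on the right depend only on $\omega_0,\dots,\omega_{2k-1}$, so $\Lambda_k$ annihilates them. Since $\|\Lambda_k\|\le2$, the claim follows.

*Step 3: the answers.* Fix a deterministic method for $C$ and $D$. When it poses its $k$-th query $(x_k,y_k)$, put

$$U_k=\operatorname{span}\{x_1,\dots,x_k\},\qquad W_k=\operatorname{span}\{y_1,\dots,y_k\},$$

and choose $\gamma_k$ by Step 2 for these subspaces.

At the same time, choose a projection $P_k$ of $X$ onto $U_k$ with $\|P_k\|\le N$. Choose also an operator $Q_k$ on $X$ with $\|Q_k\|\le2N$ such that $Q_k^*$ is a projection onto $W_k$. Both are obtained from Auerbach bases. For $Q_k$, use biorthogonal vectors in $X$ of norm at most 2, which exist by Helly's theorem.

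For any completion of the branch, define

$$T=S_0+\sum_{k=1}^N(I-Q_k)S_k(I-P_k).$$

The terms with $k\ge i$ vanish on $x_i$, and their adjoints vanish on $y_i$. The terms with $k<i$ are determined as soon as $\gamma_i$ has been chosen. Thus $Tx_i$ and $T^*y_i$ are determined in round $i$ and are unaffected by later choices.

By (3.7), $\|S_kP_k\|\le2\delta N$ and $\|Q_kS_k\|=\|S_k^*Q_k^*\|\le4\delta N$. Since

$$S_k-(I-Q_k)S_k(I-P_k)=S_kP_k+Q_kS_k(I-P_k),$$

we obtain $\|T-T_\gamma\|\le\eta$, where $\eta=10N^3\delta$. We answer all queries according to $T/(1+\eta)$, which has norm at most 1.

After $N$ rounds, the method returns $(x,y)\in C\times D$. Write $x$ as in (3.6), and choose the last node $\gamma_{N+1}$ so that $p_\gamma\le1/M$. Then

$$\operatorname{gap}_{T/(1+\eta)}(x,y)\ge\frac{a(1-1/M)-2\eta}{1+\eta}.$$

The right-hand side does not depend on the method, and it tends to $a$ as $M\to\infty$. □

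**Theorem 3.2.** *Let $E$ be a Banach space of nontrivial type. Then*

$$\frac{\beta(E)}{18}\le\liminf_{N\to\infty}N\,G_N(E)\le\sup_{N\ge1}N\,G_N(E)\le2\beta(E)^2.$$

*The first inequality remains true if only polytopes $C$ and $D$ are allowed.*

*Proof.* For each $0<K<\beta(E)$, Lemmas 3.4 and 3.5 give $G_N(E)\ge K/(18(N+1+s))$, with $s$ independent of $N$. This proves the first inequality.

For the last, assume that $\beta(E)<\infty$. The space $\ell^2(E)\oplus\ell^2(E^*)$ has UMD constant $\beta(E)$. Take $B=B_T$, $L=1$ and $w=\mathcal M_N(N_{C\times D},0)$. By Lemma 3.1 (ii), $w\in C\times D$. Lemmas 2.3 and 3.2, together with (2.4), give $\operatorname{gap}_T(w)\le2\beta(E)^2/N$. □

Combining the two theorems, we obtain the following characterization.

**Theorem 3.3.** *Let $E$ have nontrivial type and put $Z=\ell^2(E)\oplus\ell^2(E^*)$. The following are equivalent:*

*(i) $E$ is a UMD space.*

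*(ii) There are $K$ and $N_0$ with the following property. For every $N\ge N_0$ and every maximal monotone $A\subset Z\times Z^*$, some deterministic method with $N$ evaluations of $B$ returns a point $w$ such that*

$$\operatorname{dist}(0,(A+B)w)\le\frac KN\operatorname{dist}(0,(A+B)^{-1}0)$$

*whenever $B:Z\to Z^*$ is monotone, affine and 1-Lipschitz and $(A+B)^{-1}0\ne\emptyset$.*

*Proof.* If (i) holds, give $Z$ an equivalent uniformly convex and smooth norm. Apply Theorem 3.1 with $u=0$ and the largest $m$ such that $N_m\le N$. The change of norm affects only the constants.

Suppose that (ii) holds. Let $C$ and $D$ be polytopes in the unit balls, $A=N_{C\times D}$, and $B=B_T$ with $\|T\|\le1$. By the minimax theorem, $A+B$ has a zero, and its norm is at most $\sqrt2$. The output $w$ has finite residual, so $w\in C\times D$. For $w^*\in(A+B)w$ and $z\in C\times D$, monotonicity gives

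$$\langle w-z,Bz\rangle\le\langle w-z,w^*\rangle\le2\sqrt2\,\|w^*\|.$$

Hence $\operatorname{gap}_T(w)\le4K/N$. Theorem 3.2 yields $\beta(E)\le72K$. □

**Remark 3.2.** For an arbitrary Banach space $E$, the constant $\beta(E)$ is the supremum of $\beta(E_0)$ over its finite-dimensional subspaces $E_0$. So Theorem 3.2 has a local form with no assumption on type: $E$ is a UMD space if and only if $\sup_{E_0}\sup_NN\,G_N(E_0)<\infty$.

## 4. Deduced results

We first consider variational inequalities and matrix games. We write $\ell^p_d$ for $\mathbb R^d$ with the $p$-norm, and $S^p_d$ for the $d\times d$ matrices with the Schatten $p$-norm.

**Theorem 4.1.** *(i) Let $C$ be a nonempty closed convex subset of a UMD space $E$, and let $u\in E$. Let $B:E\to E^*$ be monotone and R-Lipschitz with constant $L$. Then $x=\mathcal M_N(N_C,u)$ belongs to $C$, and*

$$\langle x-z,Bz\rangle\le\frac{L\beta(E)^2\|z-u\|^2}N\qquad(z\in C).$$

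*(ii) Let $d\ge2$, and let each of $X_1,X_2$ be a space $\ell^p_d$ or $S^p_d$, with its own exponent $p\in[1,\infty]$. Let $C\subset X_1$ and $D\subset X_2^*$ be nonempty closed convex subsets of the unit balls, and let $T:X_1\to X_2$ be linear with $\|T\|\le1$. Then $N$ products with each of $T$ and $T^*$ suffice to find $w\in C\times D$ with*

$$\operatorname{gap}_T(w)\le\frac{K(\log d)^2}N,$$

*where $K$ is an absolute constant.*

*Proof.* Part (i) follows from Lemmas 3.1 and 3.2. Each space in (ii) is within Banach–Mazur distance $e$ of a space of the same family whose exponent satisfies $\max\{p,p/(p-1)\}\le2+\log d$. By Theorem 2.2, $\beta(X_1\oplus X_2^*)=O(\log d)$. Apply (i) to $B_T$ and use (2.4). □

**Remark 4.1.** For the cube and the simplex, Sherman [31] obtained a comparable iteration count with inexpensive steps, using the matrix $(|T_{ij}|)$. Part (ii) bounds only the number of products. It uses nothing about $T$ except these products, and it covers all exponents and the spectral norm. For some particular games, including those between two simplices, fewer products are known to suffice [15].

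Next, we insert our backward step into an accelerated gradient scheme of the kind introduced by Nesterov [24].

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a UMD space $E$, and let $u\in E$. Let $\varphi(x)=\frac12\langle x,Hx\rangle-\langle x,b\rangle$, where $b\in E^*$ and $H:E\to E^*$ is linear, symmetric and monotone with $\|H\|\le L$. Then $N$ evaluations of $\nabla\varphi$ yield a point $\bar x_N\in C$ such that*

$$\varphi(\bar x_N)-\varphi(z)\le\frac{2L\beta(E)^2\|z-u\|^2}{N(N+1)}\qquad(z\in C).$$

*Proof.* Put $\lambda_k=k/(2L)$, $t_k=k(k+1)/(4L)$ and $\bar x_0=x_0=u$. For $k\ge1$, let

$$v_k=\frac{t_{k-1}\bar x_{k-1}+\lambda_kx_{k-1}}{t_k},\qquad g_k=\nabla\varphi(v_k),\qquad\bar x_k=\frac{t_{k-1}\bar x_{k-1}+\lambda_kx_k}{t_k},$$

where $x_k$ is the backward step for $N_C$ with data $(\lambda_k,g_k)$. By Lemma 3.1 (ii), $\bar x_N\in C$.

Put $d_k=x_k-x_{k-1}$. We have $\bar x_k-v_k=\lambda_kd_k/t_k$ and $\lambda_k^2/t_k\le1/L$. Expanding $\varphi$ at $v_k$ and using convexity, we get

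$$t_k\varphi(\bar x_k)\le t_{k-1}\varphi(\bar x_{k-1})+\lambda_k\varphi(z)+\lambda_k\langle x_k-z,g_k\rangle+\frac1{2L}\langle d_k,Hd_k\rangle.$$

By Lemma 2.3, $\sum_k\langle d_k,Hd_k\rangle\le L\,V(x_0,\dots,x_N,z)^2$. Summing over $k$ and applying (3.1) with $z^*=0$ gives

$$t_N(\varphi(\bar x_N)-\varphi(z))\le\tfrac12\beta(E)^2\|z-u\|^2.\qquad\square$$

**Remark 4.2.** On the unit ball of $\ell^p$ with $2<p<\infty$, the optimal rate for general smooth convex functions is $N^{-1-2/p}$ [13]. Thus quadratic functions are strictly easier than general ones in these spaces, in contrast with Hilbert spaces.

**Theorem 4.3.** *Let $X_1$ and $X_2$ be UMD spaces, with $X_1$ uniformly convex and smooth. Let $T:X_1\to X_2$ be linear with $\|T\|\le L$, let $b\in T(X_1)$, and let $x^\dagger$ be the solution of $Tx=b$ of least norm. There is a sequence $x_m\to x^\dagger$ such that $x_m$ is obtained from at most $K2^m$ products with $T$ and $T^*$, and*

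$$\|Tx_m-b\|\le KL\|x^\dagger\|2^{-m}.$$

*The constant $K$ depends only on the two spaces.*

*Proof.* Renorm $X_2$ so that $X_2^*$ is uniformly convex and smooth. Apply Theorem 3.1 on $X_1\oplus X_2^*$ with $A=0$, $u=0$ and $B(x,y)=(T^*y,b-Tx)$. Here $F=T^{-1}\{b\}\times\ker T^*$, so $P_F0=(x^\dagger,0)$. □

Finally, we show that in $L^p$ a gap estimate of the same order as in Lemma 3.2 is achieved by the explicit scheme from the introduction.

**Theorem 4.4.** *Let $E=L^p$ with $2<p<\infty$. Let $A\subset E\times E^*$ be maximal monotone, let $B:E\to E^*$ be monotone and R-Lipschitz with constant $L$, and let $\lambda>0$. Then (1.1) is well defined, and for every $(z,w^*)\in A+B$,*

$$\Big\langle\frac1n\sum_{k=1}^nx_k-z,\ w^*\Big\rangle\le\frac{K_p}{\lambda n}\Big(\|z\|^p+(\lambda L)^{p/(p-2)}\Big),$$

*where $K_p$ depends only on $p$.*

*Proof.* Below, $c$ and $c'$ are positive constants depending only on $p$. We use the scalar inequality

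$$\tfrac1p|s+t|^p\ge\tfrac1p|s|^p+|s|^{p-2}st+c|t|^p.\tag{4.1}$$

It shows that $J_n$ satisfies the condition of Theorem 2.1 (ii), so the scheme is well defined.

Fix $n$ and write $w^*=z^*+Bz$. Within this proof, put $x_{n+1}=z$, and define

$$d_k=x_k-x_{k-1},\qquad s_k=\Big(\sum_{1\le i\le k}d_i^2\Big)^{1/2},\qquad s_{-1}=s_0=0.$$

The map $J_k$ is the gradient of

$$h_k(x)=\int\big(\tfrac1p|x|^p+\tfrac12s_{k-1}^{p-2}x^2\big),$$

and $h_k\le h_{k+1}$. Put $\xi_k=J_kx_k$ and $g_k=2Bx_{k-1}-Bx_{k-2}$. Since $\xi_0=0$, the monotonicity of $A$ and (4.1) give

$$
\begin{aligned}
\lambda\sum_{k=1}^n\langle x_k-z,z^*+g_k\rangle
&\le\sum_{k=1}^n\langle x_k-z,\xi_{k-1}-\xi_k\rangle=\sum_{k=0}^n\langle d_{k+1},\xi_k\rangle\\
&\le\sum_{k=0}^n\big(h_k(x_{k+1})-h_k(x_k)\big)-\sum_{k=1}^{n+1}\int\big(c|d_k|^p+\tfrac12s_{k-2}^{p-2}d_k^2\big).
\end{aligned}
$$

Let $S=\|s_{n+1}\|$. The first sum on the last line is at most $h_n(z)$, and Hölder's inequality gives

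$$h_n(z)\le\tfrac1p\|z\|^p+\tfrac12S^{p-2}\|z\|^2.$$

For the second sum, we have pointwise

$$s_k^p-s_{k-1}^p\le\tfrac p2s_k^{p-2}d_k^2\le\tfrac p2\,3^{p-2}\big(s_{k-2}^{p-2}d_k^2+|d_{k-1}|^p+2|d_k|^p\big).$$

Summing and integrating, we see that the second sum is at least $c'S^p$.

Khintchine's inequality gives $V(x_0,\dots,x_n,z)^2\le pS^2$. Inequality (3.2) holds for any sequence with $x_{-1}=x_0$. Using it and the monotonicity of $B$, we obtain

$$\lambda\sum_{k=1}^n\langle x_k-z,w^*\rangle\le\tfrac1p\|z\|^p+\tfrac12S^{p-2}\|z\|^2+p\lambda LS^2-c'S^p.$$

By Young's inequality, the right-hand side is at most $K_p(\|z\|^p+(\lambda L)^{p/(p-2)})$. □

**Remark 4.3.** When $A$ acts pointwise, each step of (1.1) reduces to scalar monotone inclusions. The weights in (1.1) are related to the coordinatewise adaptive methods of Duchi, Hazan and Singer [9]. The closest precedent is the work of Ene, Nguyen and Vladu [10], who use the movement of the iterates to adapt to an unknown diagonal Euclidean norm on domains of bounded $\ell^\infty$-diameter. The general theorem cannot be reduced to such a hidden Euclidean norm. For example, the saddle operator of the identity on a space $X$ factors through a Hilbert space only if $X$ is isomorphic to one.

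**Remark 4.4.** Theorem 3.1 does not contain the theorem of Kimura and Nakajo [16]. Their theorem allows $B$ to be defined only on a convex subset, and it applies to 2-uniformly convex and uniformly smooth spaces without a UMD assumption. Also, the lower bound in Theorem 3.2 is proved only for deterministic methods.
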